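# Last-iterate Convergence of Optimistic Learning in Monotone Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent is a standard way to compute equilibria of large mean-field games. However, its last-iterate guarantees rely on strict or strong monotonicity, on regularizing the game, or on an inner loop. Building on the analysis of dilated entropy in extensive-form games by Lee, Kroer, and Luo (2021), we remove these requirements. A single-loop, unregularized optimistic algorithm with closed-form updates converges to an equilibrium of every finite Lipschitz monotone mean-field game, with a step size that depends only on the Lipschitz constant. For almost every additive perturbation of the costs, it converges exponentially fast. For a class that includes all affine monotone games, we determine the rate on every instance: it is exponential if a strictly complementary equilibrium exists, and otherwise its exponent in relative entropy is exactly that of $1/t$.

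## 1 Introduction

Mean-field games (MFGs) model a large population of agents, each solving a control problem whose costs depend on the distribution of the others [Lasry and Lions, 2007; Huang et al., 2006]. The usual condition under which equilibria can be learned is Lasry–Lions monotonicity. It covers congestion as well as zero-sum interactions, such as groups that chase one another.

Fictitious play solves monotone games by averaging its iterates [Perrin et al., 2020], which is awkward when policies are large or represented by neural networks. Online mirror descent (OMD) was introduced to avoid this [Pérolat et al., 2022]. It keeps a softmax policy and updates it with one backward pass over the states.

The theory for such updates does not cover all monotone games. Pérolat et al. [2022] work in continuous time under strict monotonicity. Without strictness, OMD already fails on rock-paper-scissors [Bailey and Piliouras, 2018]. Isobe et al. [2025] allow non-strict monotonicity, but each of their proximal steps solves a regularized MFG, and their outer convergence is asymptotic. A recent analysis of unregularized Mirror-Prox [MP, 2026] gives $O(1/t)$ last-iterate bounds under a strong monotonicity condition. This leaves a basic question open: *does a single-loop, unregularized method of this kind converge in every monotone MFG, and at what rate?*

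We answer it using the approach that Lee et al. [2021] developed for zero-sum extensive-form games. They combine optimism with dilated entropy, and use strict complementarity in place of strong convexity. We show that the corresponding algorithm converges in every finite Lipschitz monotone MFG, with no assumption of uniqueness or of equilibrium coverage of the states. We then show that linear convergence is generic. Finally, for games made of an antisymmetric linear interaction and a congestion term, we prove that strict complementarity is exactly what separates a linear rate from a $\widetilde O(1/t)$ rate.

## 2 Related Work

**Mean-field Games.** Besides the works above, Zhang et al. [2023] study mirror descent in regularized monotone games. Hu and Zhang [2024] and Aydın et al. [2026] treat MFGs as monotone inclusions. In occupancy space, Euclidean methods have general last-iterate guarantees [Tseng, 1995; Cai et al., 2022], but each step requires a projection onto the occupancy polytope, which is a quadratic program. The closest work is [MP, 2026]. Under its strong monotonicity condition, its sublinear bounds are sharper than our worst-case bound. Our results do not need that condition.

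**Dilated Entropy and Optimistic Regret Minimization.** Optimistic mirror descent is due to Chiang et al. [2012] and Rakhlin and Sridharan [2013], and dilated regularizers to Hoda et al. [2010]. On occupancy measures, dilated entropy is the conditional entropy, whose proximal step is a soft Bellman recursion [Neu et al., 2017]. We claim no novelty for this update. Our analysis writes a policy as a mixture of pure policies, a view also used by Farina et al. [2022].

**Last-iterate Convergence of Entropic Methods.** Wei et al. [2021] and Lee et al. [2021] prove linear convergence in zero-sum games with a unique equilibrium. Uniqueness was recently removed for optimistic multiplicative weights and its kernelized version [OMW, 2027]. Orabona [2026] proves asymptotic convergence for smooth convex-concave problems on simplices. Azizian et al. [2024] obtain local rates at the boundary under a second-order condition. Cai et al. [2024] show that optimistic multiplicative weights has no game-independent last-iterate rate, so the constants in our rates must depend on the game. Strict complementarity plays a comparable role for interior-point methods [Monteiro and Wright, 1994]. Our genericity argument is in the spirit of Drusvyatskiy and Lewis [2011].

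## 3 Problem Setup

We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ that depends only on the game, the step size, and the initial policy. We write $X\asymp Y$ if both directions hold, and $[x]_+=\max\{x,0\}$.

**Mean-field Games as Variational Inequalities.** The finite state space is layered by time, $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$, and $\mathcal A$ is a finite action set. An agent starts from a distribution $\rho$ on $\mathcal S_1$ and moves to the next layer according to $P(\cdot|s,a)$. As is standard for monotone MFGs, $P$ does not depend on the population. We delete states that no policy reaches. Several populations can be modeled by including the agent's type in the state.

A policy $\pi$ has an occupancy measure $z$, where $z(s,a)$ is the probability of visiting $s$ and playing $a$. With $z(s)=\sum_a z(s,a)$, these vectors form the polytope
$$\mathcal Z=\Big\{z\ge0:\ z(s)=\rho(s)\ \text{on }\mathcal S_1,\quad z(s')=\sum_{s,a}P(s'|s,a)z(s,a)\ \text{elsewhere}\Big\}.$$
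We write $\pi^z(a|s)=z(s,a)/z(s)$ when $z(s)>0$. For a set $J$ of state-action pairs, $\mathcal Z_J$ is the face of points supported in $J$. We use the norm $\|w\|=\max_h\|w_h\|_1$, where $w_h$ is the restriction to layer $h$, and its dual $\|f\|_*=\sum_h\|f_h\|_\infty$.

When the population plays $z$, an agent pays $F(z)(s,a)$ at $(s,a)$. Throughout, $F$ is monotone and Lipschitz:
$$\langle F(z)-F(z'),z-z'\rangle\ge0,\qquad \|F(z)-F(z')\|_*\le L\|z-z'\|.$$
The *exploitability* of $z$ is $\max_{u\in\mathcal Z}\langle F(z),z-u\rangle$, and $z$ is an *equilibrium* if this is zero. As for any continuous monotone variational inequality on a compact convex set, the set $\mathcal Z^*$ of equilibria is nonempty and convex. Any two equilibria $u,z$ are best responses to each other, because
$$0\le\langle F(u),z-u\rangle\le\langle F(z),z-u\rangle\le0.\tag{1}$$

**Pure Policies.** Let $\mathcal V$ be the finite set of occupancy measures of deterministic policies, and let $\mathcal V_J=\mathcal V\cap\mathcal Z_J$. No state is visited twice, so following $\pi$ is the same as drawing an action at every state in advance. Hence the occupancy measure of $\pi$ is
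$$z=\sum_{v\in\mathcal V}\lambda(v)\,v,\qquad \lambda(v)=\prod_{(s,a)\in\operatorname{supp}v}\pi(a|s),\tag{2}$$
where $\lambda$ is a probability distribution. The *excess cost* of $v$ at $z$ is
$$g_v(z)=\langle F(z),v-z\rangle .$$
These functions have a common Lipschitz constant $G>0$, and the exploitability equals $\max_v(-g_v(z))$. At an equilibrium $z$, Eq. (2) shows that $g_v(z)=0$ for every $v$ supported in $\operatorname{supp}z$.

**Definition 1.** An equilibrium $z$ with support $J$ is *strictly complementary* if $g_v(z)>0$ for all $v\notin\mathcal V_J$. It is *regular* if, in addition, there is $c>0$ such that $\max_{v\in\mathcal V_J}|g_v(u)|\ge c\|u-z\|$ for all $u\in\mathcal Z_J$ near $z$.

## 4 Optimistic Regret-minimization Algorithms

The dilated entropy $\sum_{s,a} z(s,a)\ln\pi^z(a|s)$ has Bregman divergence
$$D(u,z)=\sum_{s,a}u(s,a)\ln\frac{\pi^u(a|s)}{\pi^z(a|s)},$$
defined whenever $\operatorname{supp}u\subseteq\operatorname{supp}z$. This is the relative entropy between the two laws of trajectories. Data processing and Pinsker's inequality give
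$$D(u,z)\ge\max_h\mathrm{KL}(u_h,z_h)\ge\tfrac12\|u-z\|^2.\tag{3}$$
For a step size $\eta>0$, let $\mathrm{Prox}(\hat z,f)=\arg\min_{u\in\mathcal Z}\{\eta\langle f,u\rangle+D(u,\hat z)\}$.

**Dilated Optimistic Multiplicative Weights Update (DOMWU).** Following Lee et al. [2021], start from the occupancy measure $z_0=\hat z_1$ of any positive policy and set
$$z_t=\mathrm{Prox}(\hat z_t,F(z_{t-1})),\qquad \hat z_{t+1}=\mathrm{Prox}(\hat z_t,F(z_t)).\tag{4}$$
We write $\pi_t$ and $\hat\pi_t$ for the corresponding policies, and $\lambda_t$ for the weights (2) of $\pi_t$. Each round evaluates $F$ once. Each proximal step takes one backward and one forward pass, by the following standard lemma.

**Lemma 1.** *Let $\hat z$ have a positive policy $\hat\pi$. Then $z'=\mathrm{Prox}(\hat z,f)$ has policy $\pi'(a|s)=\hat\pi(a|s)e^{-\eta(Q(s,a)-V(s))}$, where*
$$Q(s,a)=f(s,a)+\sum_{s'}P(s'|s,a)V(s'),\qquad V(s)=-\frac1\eta\ln\sum_a\hat\pi(a|s)e^{-\eta Q(s,a)},$$
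*and the sum over $s'$ is empty in the last layer. Moreover, for all $u\in\mathcal Z$,*
$$\eta\langle f,z'-u\rangle=D(u,\hat z)-D(u,z')-D(z',\hat z).\tag{5}$$

**Optimistic OMD with Policy Evaluation.** The OMD of Pérolat et al. [2022] uses ordinary action values in place of soft ones. Let $Q^{\rm ev}_t$ be the action-value function of $\pi_t$ for the cost $F(z_t)$. The optimistic version starts from a positive $\pi_0=\hat\pi_1$ and sets
$$\pi_t(a|s)\propto\hat\pi_t(a|s)e^{-\eta Q^{\rm ev}_{t-1}(s,a)},\qquad \hat\pi_{t+1}(a|s)\propto\hat\pi_t(a|s)e^{-\eta Q^{\rm ev}_t(s,a)}.\tag{6}$$

## 5 Last-iterate Convergence Results

Theorems 2–4 concern DOMWU with any step size $\eta\le\frac1{4L}$. The first needs no further assumption.

**Theorem 2.** *The iterates $z_t$ converge to an equilibrium $z^*$ whose support contains the support of every equilibrium. At every state, including those that $z^*$ never visits, the probability under $\pi_t$ of each action that is suboptimal for the cost $F(z^*)$ decays exponentially.*

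We state rates for $D(z^*,z_t)$. By (3), the exploitability of $z_t$ is at most $G\sqrt{2D(z^*,z_t)}$.

**Theorem 3.** *If the game has a regular equilibrium, then it is the only equilibrium, and $D(z^*,z_t)\le Ce^{-ct}$ for some $C,c>0$. For every Lipschitz monotone $F$ and Lebesgue-almost every $q\in\mathbb R^{\mathcal S\times\mathcal A}$, the game with cost $F+q$ has a regular equilibrium.*

Models with symmetries or ties need not be generic. The next result covers all instances in a natural class, however degenerate.

**Definition 2.** A game is *structured* if there are an antisymmetric matrix $K$, a matrix $B$, and a constant $\Lambda$ such that, for all $z,z'\in\mathcal Z$,
$$\langle F(z)-F(z'),z-z'\rangle\ge\|B(z-z')\|_2^2,\qquad \|F(z)-F(z')-K(z-z')\|_*\le\Lambda\|B(z-z')\|_2 .$$

An affine cost $q+Mz$ with $M+M^\top\succeq0$ is structured: take $K$ to be the antisymmetric part of $M$, and $B$ the square root of its symmetric part. Any affine monotone game can be put in this form, by projecting onto the direction space of $\mathcal Z$, without changing (4) or any $g_v$. Costs that are Lipschitz and strongly monotone in the state distributions are structured with $K=0$. Sums of the two kinds are structured as well.

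**Theorem 4.** *In every structured game, $D(z^*,z_t)=O(\ln^2t/t)$. Moreover:*

1. *If some equilibrium is strictly complementary, then so is $z^*$, and $D(z^*,z_t)\le Ce^{-ct}$ for some $C,c>0$.*
2. *Otherwise, $\limsup_{t\to\infty}\,t\ln^3 t\cdot D(z^*,z_t)=\infty$ for every positive initial policy.*

In the regular case the soft values can be dropped, at the price of a game-dependent step size.

**Theorem 5.** *If the game has a regular equilibrium $z^*$, then there is $\eta_0>0$, depending on the game and $\hat\pi_1$, such that (6) with $\eta\le\eta_0$ satisfies $D(z^*,z_t)\le Ce^{-ct}$ for some $C,c>0$.*

## 6 Analysis Overview

Let $\alpha_t=D(\hat z_{t+1},z_t)$ and $\beta_t=D(z_t,\hat z_t)$, so that $\alpha_0=0$. Define a potential and a measure of movement,
$$\Theta_t(u)=D(u,\hat z_t)+\tfrac38\alpha_{t-1},\qquad \zeta_t=\alpha_{t-1}+\alpha_t+\beta_t .$$
We begin with the usual one-step estimate, proved in Appendix A.

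**Lemma 6.** *For all $u\in\mathcal Z$ and $t\ge1$,*
$$\big|D(u,\hat z_{t+1})-D(u,\hat z_t)+\eta\langle F(z_t),z_t-u\rangle\big|\le2\zeta_t,\tag{7}$$
$$\Theta_{t+1}(u)\le\Theta_t(u)-\eta\langle F(z_t),z_t-u\rangle-\tfrac18\zeta_t .\tag{8}$$

By monotonicity and (2),
$$\langle F(z_t),z_t-u\rangle\ge\langle F(u),z_t-u\rangle=\sum_v\lambda_t(v)g_v(u).\tag{9}$$
Thus $\Theta_t(u)$ is nonincreasing for every equilibrium $u$, and $\sum_t\zeta_t<\infty$.

### 6.1 Proof of Theorem 2

Small movement does not imply small exploitability, because a profitable deviation may have tiny probability. What the movement does control is the variance of the excess costs.

**Lemma 7.** *Entrywise, $\pi_t\asymp\hat\pi_t\asymp\hat\pi_{t+1}$ and $z_t\asymp\hat z_t\asymp\hat z_{t+1}$. Moreover, $\sum_v\lambda_t(v)g_v(z_t)^2\lesssim\zeta_t$.*

*Proof.* In Lemma 1, $|Q|$ and $|V|$ are at most $\|f\|_*$. Since $F$ is bounded, the policy ratios are bounded above and below. The same follows for trajectory probabilities, and hence for occupancy measures.

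Let $Q_t,V_t$ be the values used to compute $\hat z_{t+1}$, and let $r_t=Q_t-V_t$. For distributions $p,p'$ with bounded $x=\ln(p/p')$, we have $\mathrm{KL}(p,p')=\sum p(e^{-x}-1+x)\gtrsim\sum px^2$. Since $-\eta r_t=\ln(\hat\pi_{t+1}/\pi_t)+\ln(\pi_t/\hat\pi_t)$, this gives $\langle z_t,r_t^2\rangle\lesssim\alpha_t+\beta_t$.

The flow constraints give $\langle r_t,u\rangle=\langle F(z_t),u\rangle-\langle\rho,V_t\rangle$ on $\mathcal Z$, so $g_v(z_t)=\langle r_t,v-z_t\rangle$. Each $v$ has total mass $H$. By Cauchy–Schwarz,
$$\sum_v\lambda_t(v)g_v(z_t)^2\le\sum_v\lambda_t(v)\langle r_t,v\rangle^2\le H\sum_v\lambda_t(v)\langle v,r_t^2\rangle=H\langle z_t,r_t^2\rangle.\qquad\square$$

It follows that near *any* point $u$, equilibrium or not, the potential $\Theta_t(u)$ can only grow in proportion to the movement.

**Lemma 8 (Trapping).** *There is $c_0>0$ with the following property. Let $u\in\mathcal Z$ and $\delta\in(0,1]$ be such that no $g_v(u)$ lies in $(-\delta,0)$. Suppose that*
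$$\Omega:=\Theta_{t_0}(u)+\frac1\delta\sum_{t=t_0}^{t_1}\zeta_t\le c_0\delta^2 .$$
*Then $\|z_t-u\|^2\lesssim\Omega$ for $t_0\le t\le t_1$. The constants do not depend on $u,\delta,t_0,t_1$, and $t_1=\infty$ is allowed.*

*Proof.* Suppose $\|z_t-u\|\le\delta/(2G)$. If $g_v(u)<0$, then $|g_v(u)|\ge\delta$ and $|g_v(z_t)|\ge|g_v(u)|/2$. Therefore $-g_v(u)\le4g_v(z_t)^2/\delta$ for every $v$. By (8), (9), and Lemma 7, there is $C\ge1$ such that
$$\Theta_{t+1}(u)\le\Theta_t(u)+C\zeta_t/\delta.\tag{10}$$
Now induct on $t$. If (10) holds at times $t_0,\dots,t-1$, then $\Theta_t(u)\le C\Omega$, and (3) gives
$$\|z_t-u\|^2\le4\Theta_t(u)+4\beta_t\le4(C+1)\Omega .$$
For $c_0=1/(16G^2(C+1))$ this is at most $(\delta/2G)^2$, so (10) also holds at time $t$. $\square$

Let $z^*$ be any cluster point of $(\hat z_t)$. Since $\mathcal V$ is finite, some $\delta$ satisfies the hypothesis of Lemma 8 for $u=z^*$. Along the convergent subsequence, $\hat\pi_{t_0}\to\pi^{z^*}$ on $\operatorname{supp}z^*$, so $\Theta_{t_0}(z^*)\to0$. The tails of $\sum_t\zeta_t$ also tend to zero. Lemma 8 with $t_1=\infty$ now gives $z_t\to z^*$.

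To identify the limit we use a bottom-up induction, as Lee et al. [2021] do. Let $Q^*,V^*$ be the optimal values for the cost $F(z^*)$. Suppose $V_t\to V^*$ on layer $h+1$, which is vacuous for $h=H$. Then $Q_t\to Q^*$ on layer $h$. The increments of $\ln(\hat\pi_t(a|s)/\hat\pi_t(a'|s))$ equal $-\eta(Q_t(s,a)-Q_t(s,a'))$. So the probability of each suboptimal action decays exponentially under $\hat\pi_t$, and hence under $\pi_t$. The formula for $V_t$ then gives $V_t\to V^*$ on layer $h$.

Thus $z^*$ uses only optimal actions and is an equilibrium. For any equilibrium $u$, the sequence $D(u,\hat z_t)$ is bounded, so $\operatorname{supp}u\subseteq\operatorname{supp}z^*$ by Lemma 9 in Appendix A. This proves Theorem 2.

### 6.2 Review for extensive-form games

Lee et al. [2021] obtain rates by bounding the potential in terms of the movement. A bounded potential keeps the coordinates in the equilibrium support away from zero. The potential is then comparable to the squared distance plus the mass outside the support. Linear programming duality makes a unique equilibrium strictly complementary, and this has two consequences: strategies inside the support already detect the distance to equilibrium, and the outside mass eventually shrinks geometrically.

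In a monotone game, even a unique equilibrium may fail to be strictly complementary. A non-equilibrium point may then be detected only by policies of negligible probability, so the one-step argument no longer applies. With several equilibria, the limit could also be degenerate when other equilibria are not.

### 6.3 Analysis of Theorems 3–5

Regularity is what the argument of Section 6.2 requires, and the area formula shows that it is generic (Appendix B). For Theorem 5, strict complementarity also absorbs the errors from states that the equilibrium does not visit (Appendix D).

Theorem 4 needs an argument over many steps (Appendix C). Suppose the potential is about $\theta$. We show that typically some pure policy has excess cost of order $-\sqrt\theta$, while the partial sums of its excess costs are bounded by a slowly growing quantity $U$. The iterate must therefore travel a distance of order $\sqrt\theta$ within $O(U/\sqrt\theta)$ rounds. By Lemma 8, such a trip costs order $\theta^{3/2}$ in potential, however slowly it is made. So the potential drops by a constant factor in $O(U/\theta)$ rounds, and a bootstrap gives $U=O(\ln^2t)$.

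For the dichotomy we bound $\sum_{j\le t}(z_j-z^*)$. If convergence is slightly faster than $1/t$, this sum stays bounded. No best response can then lose all its probability, so the limit is strictly complementary.

## 7 Examples

**Pursuit.** Let $F(z)=q+Kz$ with $K$ antisymmetric, as when several groups chase each other cyclically. Then $g_v(u)=\langle q,v-u\rangle+\langle Ku,v\rangle$ is affine in $u$, and the matrix $M_{v,v'}=g_v(v')$ is antisymmetric. Tucker [1956] shows that every antisymmetric $M$ admits $\lambda\ge0$ with $M\lambda\ge0$ and $\lambda+M\lambda>0$. After normalizing $\lambda$, the point $\sum_v\lambda(v)v$ is a strictly complementary equilibrium. Hence DOMWU always converges linearly in these games.

**Pursuit with Congestion.** On any subset of the states, add a cost $\phi_s(z(s))$, where $\phi_s$ is Lipschitz with slope bounded below by a positive constant. An example is $\phi_s(x)=\ln(\epsilon+x)$. The game is structured, with $B$ a multiple of the map to those state marginals. It need not be strictly monotone.

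**A Tie.** Take one state, two actions, and $F(z)=(z(1),0)$. The unique equilibrium is $(0,1)$, and the unused action is a best response. By Theorem 4 the rate is not linear. Unlike in zero-sum games, uniqueness does not suffice.

## 8 Conclusions

Optimism with dilated entropy gives last-iterate convergence in all finite Lipschitz monotone MFGs. The rate is generically linear, and in structured games it is governed by strict complementarity. We have not determined the exact logarithmic factor in Theorem 4, nor whether the policy-evaluation update (6) converges without regularity or with a game-independent step size. Sampled feedback and population-dependent transitions also remain open.

## References

- U. Aydın, T. Başar, N. Saldi. Monotone inclusion approach to weakly monotone discrete-time finite-horizon mean-field games. arXiv:2608.15079, 2026.
- W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. The rate of convergence of Bregman proximal methods: Local geometry versus regularity versus sharpness. *SIAM J. Optim.*, 2024.
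- J. Bailey, G. Piliouras. Multiplicative weights update in zero-sum games. *EC*, 2018.
- Y. Cai, A. Oikonomou, W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*, 2022.
- Y. Cai et al. Fast last-iterate convergence of learning in games requires forgetful algorithms. *NeurIPS*, 2024.
- C.-K. Chiang et al. Online optimization with gradual variations. *COLT*, 2012.
- D. Drusvyatskiy, A. Lewis. Generic nondegeneracy in convex optimization. *Proc. AMS*, 2011.
- G. Farina, C.-W. Lee, H. Luo, C. Kroer. Kernelized multiplicative weights for 0/1-polyhedral games. *ICML*, 2022.
- S. Hoda, A. Gilpin, J. Peña, T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. *Math. Oper. Res.*, 2010.
- A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- A. Hu, J. Zhang. MF-OML: Online mean-field reinforcement learning with occupation measures for large population games. Preprint, 2024.
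- M. Huang, R. Malhamé, P. Caines. Large population stochastic dynamic games. *Commun. Inf. Syst.*, 2006.
- N. Isobe, K. Abe, K. Ariu. Last iterate convergence in monotone mean field games. *NeurIPS*, 2025.
- J.-M. Lasry, P.-L. Lions. Mean field games. *Japanese J. Math.*, 2007.
- C.-W. Lee, C. Kroer, H. Luo. Last-iterate convergence in extensive-form games. *NeurIPS*, 2021.
- R. Monteiro, S. Wright. Local convergence of interior-point algorithms for degenerate monotone LCP. *Comput. Optim. Appl.*, 1994.
- [MP] Mirror-Prox for episodic mean-field games: Linear and last-iterate convergence. arXiv:2612.31259, 2026.
- G. Neu, A. Jonsson, V. Gómez. A unified view of entropy-regularized Markov decision processes. Preprint, 2017.
- [OMW] Optimistic multiplicative weights in zero-sum games: Linear convergence and sharp optimism thresholds. arXiv:2612.48891, 2027.
- F. Orabona. Last-iterate convergence of optimistic multiplicative weight update. Preprint, 2026.
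- J. Pérolat et al. Scaling mean field games by online mirror descent. *AAMAS*, 2022.
- S. Perrin et al. Fictitious play for mean field games: Continuous time analysis and applications. *NeurIPS*, 2020.
- A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.
- P. Tseng. On linear convergence of iterative methods for the variational inequality problem. *J. Comput. Appl. Math.*, 1995.
- A. Tucker. Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*, 1956.
- C.-Y. Wei, C.-W. Lee, M. Zhang, H. Luo. Linear last-iterate convergence in constrained saddle-point optimization. *ICLR*, 2021.
- F. Zhang, V. Tan, Z. Wang, Z. Yang. Learning regularized monotone graphon mean-field games. *NeurIPS*, 2023.

## A Omitted Details of Sections 4 and 6

### A.1 Proofs of Lemma 1 and Lemma 6

*Proof of Lemma 1.* Let $z'$ be the occupancy measure of the stated policy. By the flow constraints,
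$$D(u,z')-D(u,\hat z)=\eta\langle Q-V,u\rangle=\eta\langle f,u\rangle-\eta\langle\rho,V\rangle .$$
Subtracting the same identity at $u=z'$ gives (5). Since $D(u,z')>0$ for $u\ne z'$, Eq. (5) shows that $z'$ is the unique minimizer. $\square$

*Proof of Lemma 6.* Apply (5) to the second update in (4) with comparator $u$, and to the first with comparator $\hat z_{t+1}$. Adding the two gives
$$\eta\langle F(z_t),z_t-u\rangle=D(u,\hat z_t)-D(u,\hat z_{t+1})-\alpha_t-\beta_t+e_t,\tag{11}$$
where $e_t=\eta\langle F(z_t)-F(z_{t-1}),z_t-\hat z_{t+1}\rangle$. By (3) and $\eta L\le1/4$,
$$|e_t|\le\tfrac12\big(\sqrt{\beta_t}+\sqrt{\alpha_{t-1}}\big)\sqrt{\alpha_t}\le\tfrac14(\beta_t+\alpha_{t-1}+2\alpha_t).$$
Substituting this into (11) gives (7) and (8). $\square$

### A.2 Lower Bounds on the Probability Masses

The next lemma, and the reverse Pinsker inequality after it, adapt arguments of Lee et al. [2021].

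**Lemma 9.** *Fix $u\in\mathcal Z$. If $D(u,\hat z_t)\le C$, then $\hat\pi_t$ and $\hat z_t$ are bounded below on $\operatorname{supp}u$ by a positive constant depending only on $u$, $C$, and the game.*

*Proof.* Up to a constant depending on $u$, the divergence equals $\sum u(s,a)\ln(1/\hat\pi_t(a|s))$, whose terms are nonnegative. This bounds $\hat\pi_t$ from below on $\operatorname{supp}u$. Each pair in $\operatorname{supp}u$ is reached by a path of positive transition probability that stays in $\operatorname{supp}u$, which bounds $\hat z_t$. $\square$

### A.3 Estimates near the Limit

From now on $z^*$ is the limit in Theorem 2 and $J=\operatorname{supp}z^*$. Let $m(z)$ be the total mass of $z$ outside $J$, and write
$$m_t=m(z_t),\qquad\Theta_t=\Theta_t(z^*),\qquad\Delta_t=\Theta_t-\Theta_{t+1},\qquad E_t=D(z^*,z_t).$$
Then $\Theta_t\downarrow0$, and (8) gives
$$\zeta_t+\langle F(z_t),z_t-z^*\rangle\lesssim\Delta_t\le\Theta_t,\tag{12}$$
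where both terms on the left are nonnegative.

**Lemma 10.**

*(a) For $u\in\mathcal Z_J$, $\ \Theta_t(u)\lesssim\|z_t-u\|^2+m_t+\zeta_t$.*

*(b) $E_t\asymp\|z_t-z^*\|^2+m_t$, and $E_t\lesssim\Theta_t\lesssim E_t+E_{t-1}+E_{t-2}$ for $t\ge2$.*

*(c) $m_t\asymp\lambda_t(\mathcal V\setminus\mathcal V_J)$, and $g_v(z_t)^2\lesssim\zeta_t$ for $v\in\mathcal V_J$.*

*(d) If $z^*$ is strictly complementary, then $m_t\lesssim\Delta_t$.*

*Proof.* Let $u\in\mathcal Z_J$ and $w\in\{z_t,\hat z_t\}$. By Lemmas 7 and 9, $w$ is bounded below on $J$. The chain rule and $\mathrm{KL}\le\chi^2$ give
$$D(u,w)\le\sum_h\mathrm{KL}(u_h,w_h)\le\sum_{s,a}\frac{(u(s,a)-w(s,a))^2}{w(s,a)}\lesssim\|u-w\|^2+m(w).\tag{13}$$
Together with $\|z_t-\hat z_t\|^2\le2\beta_t$ and $m(\hat z_t)\asymp m_t$, this proves (a).

Next, $\mathrm{KL}(z^*_h,w_h)\ge-\ln w_h(J)\ge1-w_h(J)$, so $m(w)\le H\,D(z^*,w)$. With (3), (12), and (13), this gives all of (b) except the last inequality. By (a), it remains to bound $\zeta_t$.

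Taking $u=z_t$ in (11) gives $\alpha_t\le e_t\le\frac14\|z_t-z_{t-1}\|\sqrt{2\alpha_t}$. Hence $\alpha_t\lesssim E_t+E_{t-1}$. Applying (5) to the first update with $u=\hat z_t$, and using $\langle F(z^*),z_t-z^*\rangle\ge0$, gives
$$\beta_t\le\eta\langle F(z_{t-1}),\hat z_t-z_t\rangle\le\eta\langle F(z^*),\hat z_t-z^*\rangle+\tfrac14\|z_{t-1}-z^*\|\sqrt{2\beta_t}.$$
Since $Q^*-V^*$ vanishes on $J$, we have $\langle F(z^*),\hat z_t-z^*\rangle=\langle Q^*-V^*,\hat z_t\rangle\lesssim m_t$. So $\beta_t\lesssim E_t+E_{t-1}$, and (b) follows.

For (c), we have $m_t=\sum_v\lambda_t(v)m(v)$, and $m(v)>0$ exactly when $v\notin\mathcal V_J$. By (2), $\lambda_t(v)$ is bounded below for $v\in\mathcal V_J$, so Lemma 7 gives the second claim. Part (d) follows from (c), (12), and (9) with $u=z^*$. $\square$

## B Proof of Theorem 3

**Uniqueness.** Let $z$ be regular with support $I$. The equilibria of the game restricted to $\mathcal Z_I$ form a convex set containing $z$. Those near $z$ have support $I$, so $g_v$ vanishes at them for all $v\in\mathcal V_I$. By regularity they equal $z$. Hence $z$ is the only equilibrium of the restricted game. By (1), (2), and strict complementarity, every equilibrium of the full game lies in $\mathcal Z_I$. Therefore $\mathcal Z^*=\{z\}$ and $z^*=z$.

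**Linear rate.** Let $u_t\in\mathcal Z_J$ be the mean of $\lambda_t$ conditioned on $\mathcal V_J$. By Lemma 10(c), $\|u_t-z_t\|\lesssim m_t$, and $|g_v(u_t)|\lesssim\sqrt{\zeta_t}+m_t$ for $v\in\mathcal V_J$. Since $u_t\to z^*$, regularity gives $\|z_t-z^*\|\lesssim\sqrt{\zeta_t}+m_t$ for large $t$. Lemma 10(a,d) then yields
$$\Theta_t\lesssim\zeta_t+m_t\lesssim\Theta_t-\Theta_{t+1}.$$
So $\Theta_t$ decays geometrically, and so does $E_t$.

**Genericity.** Let $n=|\mathcal S||\mathcal A|$. Fix the support $I$ of some point of $\mathcal Z$. Let $\mathcal T$ be the direction space of $\mathcal Z_I$, with dimension $k$ and orthogonal projection $\Pi$. An equilibrium $z$ of $F+q$ with support $I$ lies in the relative interior of $\mathcal Z_I$, so $F(z)+q\perp\mathcal T$.

Suppose some $v\notin\mathcal V_I$ is a best response at $z$. Then $F(z)+q$ is orthogonal to $\mathcal T'=\mathcal T+\mathbb R(v-z)$. This space has dimension $k+1$ and does not depend on $z\in\mathcal Z_I$. Thus $q$ lies in the image of the $(n-1)$-dimensional set $\mathcal Z_I\times\mathcal T'^\perp$ under the Lipschitz map $(z,y)\mapsto y-F(z)$. This image is null.

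The second condition of regularity is trivial for $k=0$. For $k\ge1$, consider the Lipschitz map $\varphi=-\Pi F$ from the relative interior of $\mathcal Z_I$ to $\mathcal T$. By Rademacher's theorem it is differentiable almost everywhere, and the area formula gives $\mathrm{vol}\,\varphi(X)\le\int_X|\det\nabla\varphi|$ for measurable $X$. So the points where $\varphi$ has no invertible derivative have a null image.

Since $\varphi(z)=\Pi q$, for almost every $q$ the map $\varphi$ has an invertible derivative at $z$. For $u\in\mathcal Z_I$ near $z$, we then have
$$\|u-z\|\lesssim\|\Pi(F(u)+q)\|\lesssim\max_{v\in\mathcal V_I}|\langle F(u)+q,v-u\rangle|,$$
because differences of elements of $\mathcal V_I$ span $\mathcal T$. A finite union over $I$ and $v$ completes the proof. $\square$

## C Proof of Theorem 4

### C.1 Polyhedral Structure

Define
$$\ell_v(u)=\langle F(z^*)+K(u-z^*),v-u\rangle=\langle F(z^*),v-u\rangle+\langle K(u-z^*),v-z^*\rangle .$$
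The equality uses antisymmetry, and shows that $\ell_v$ is affine. By Definition 2 and (12),
$$|g_v(u)-\ell_v(u)|\lesssim\|B(u-z^*)\|_2,\qquad\|B(z_t-z^*)\|_2^2\lesssim\Delta_t.\tag{14}$$
By (1), every equilibrium satisfies $Bu=Bz^*$. Therefore
$$\mathcal Z^*=\{u\in\mathcal Z:\ Bu=Bz^*,\ \ell_v(u)\ge0\ \ \forall v\in\mathcal V\}.$$
For $I\subseteq\mathcal V$, let $\mathcal P_I=\{u\in\mathcal Z_J: Bu=Bz^*,\ \ell_v(u)\ge0\ \forall v\in I\}$. This polytope contains $z^*$, and $g_v=\ell_v$ on it for every $v$.

Hoffman's bound [1952] states that the distance to the solution set of a feasible linear system is at most a constant times the largest violation. It gives, for $z\in\mathcal Z$ and uniformly in $I$,
$$\operatorname{dist}(z,\mathcal Z^*)\lesssim\|B(z-z^*)\|_2+\max_v[-\ell_v(z)]_+,\tag{15}$$
$$\operatorname{dist}(z_t,\mathcal P_I)\lesssim m_t+\sqrt{\Delta_t}+\max_{v\in I}[-\ell_v(z_t)]_+ .\tag{16}$$

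Let $\mathcal V_0$ be the set of $v$ for which $\ell_v$ vanishes on all of $\mathcal Z^*$, and let $\mathcal V_+=\mathcal V\setminus\mathcal V_0$. By (1) and (2), $\mathcal V_J\subseteq\mathcal V_0$. Fix $z^\circ$ in the relative interior of $\mathcal Z^*$, so that $\ell_v(z^\circ)>0$ on $\mathcal V_+$. Define
$$U_t=1+\sum_{j=1}^t\sqrt{\Delta_j},\qquad W_t=\sum_{j=1}^t\Theta_j,\qquad Y_t=\sum_{j=1}^t(z_j-z^*),\qquad n_t=\sum_{j\ge t}\lambda_j(\mathcal V_+).$$
Write $\Theta_\infty(u)=\lim_t\Theta_t(u)=D(u,z^*)$ for $u\in\mathcal Z_J$. By (8) and (9),
$$n_t\lesssim\Theta_t(z^\circ)-\Theta_\infty(z^\circ)<\infty.\tag{17}$$
Summing (7) with $u=v$ and using (14) gives, for every $v\in\mathcal V$,
$$D(v,\hat z_{t+1})=\eta\sum_{j=1}^t\ell_v(z_j)+O(U_t).\tag{18}$$

### C.2 Bounds on Cumulative Quantities

**Lemma 11.** *Let $\bar z_t=\frac1t\sum_{j=1}^tz_j$. Then $\operatorname{dist}(\bar z_t,\mathcal Z^*)\lesssim U_t/t$. Consequently $\sum_{j=1}^tm_j\lesssim U_t$, and $|\sum_{j=1}^t\ell_v(z_j)|\lesssim U_t$ for $v\in\mathcal V_0$.*

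*Proof.* The left side of (18) is nonnegative, so $[-\ell_v(\bar z_t)]_+\lesssim U_t/t$. By (14), $\|B(\bar z_t-z^*)\|_2\lesssim U_t/t$. Now apply (15). The remaining claims hold because $m$, and $\ell_v$ for $v\in\mathcal V_0$, are affine and vanish on $\mathcal Z^*$. $\square$

**Lemma 12.** $\ \|Y_t\|+t\,n_t\lesssim U_t+W_t$.

*Proof.* For $w$ supported in $J$, define the bilinear form
$$\mathcal B(w,y)=\sum_{(s,a)\in J}w(s,a)\Big(\frac{y(s,a)}{z^*(s,a)}-\frac{y(s)}{z^*(s)}\Big).$$
Let $\mathcal C$ be the cone generated by $\mathcal Z^*-z^*$. Its elements are supported in $J$ by Theorem 2. For $w\in\mathcal C$, we have $D(z^*+\epsilon w,z^*)=\frac{\epsilon^2}2\mathcal B(w,w)+O(\epsilon^3)$ as $\epsilon\downarrow 0$. So (3) gives $\mathcal B(w,w)\ge\|w\|^2$.

Let $u=z^*+w\in\mathcal Z^*$. On $J$, expand $\ln\hat\pi_j(a|s)=\ln\hat z_j(s,a)-\ln\hat z_j(s)$ to first order at $z^*$. Since $\|\hat z_j-z^*\|^2\lesssim\Theta_j$ and $\|\hat z_j-z_j\|\lesssim\sqrt{\Delta_j}$, we obtain, uniformly in $u$,
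$$\Theta_j(u)-\Theta_\infty(u)=\Theta_j-\langle w,\ln\hat\pi_j-\ln\pi^{z^*}\rangle=-\mathcal B(w,z_j-z^*)+O\big(\Theta_j+\sqrt{\Delta_j}\big).\tag{19}$$
The left side is nonnegative, so summing over $j\le t$ gives $\mathcal B(w,Y_t)\lesssim U_t+W_t$. Because $\mathcal Z^*$ is a polytope, $\mathcal Z^*-z^*$ contains all sufficiently short vectors of $\mathcal C$. By scaling,
$$\mathcal B(w,Y_t)\lesssim\|w\|(U_t+W_t)\qquad\text{for all }w\in\mathcal C.$$
Lemma 11 provides $w\in\mathcal C$ with $\|Y_t-w\|\lesssim U_t$. For this $w$,
$$\|w\|^2\le\mathcal B(w,Y_t)+\mathcal B(w,w-Y_t)\lesssim\|w\|(U_t+W_t),$$
which proves the bound on $Y_t$.

Finally, $n_j$ is nonincreasing. Summing (17) and (19) with $u=z^\circ$ gives $t\,n_t\le\sum_{j=1}^tn_j\lesssim\|Y_t\|+U_t+W_t$. $\square$

**Lemma 13.** *If $U_t+W_t$ is bounded, then $z^*$ is strictly complementary.*

*Proof.* Suppose $g_v(z^*)=\ell_v(z^*)=0$. Then $\sum_{j\le t}\ell_v(z_j)$ is a linear function of $Y_t$, which is bounded by Lemma 12. By (18), $D(v,\hat z_t)$ is bounded. Lemma 9 gives $\operatorname{supp}v\subseteq J$. $\square$

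### C.3 Decrease of the Potential over Many Steps

Let $\gamma_t=\max_{v\in\mathcal V_0}[-\ell_v(z_t)]_+$.

**Lemma 14.** $\ \Theta_t\lesssim\gamma_t^2+m_t+\Delta_t+n_t^2$.

*Proof.* Let $u$ be a point of $\mathcal P_{\mathcal V_0}$ closest to $z_t$. By (16) and Lemma 10(a),
$$\|z_t-u\|^2+\Theta_t(u)\lesssim\gamma_t^2+m_t+\Delta_t .$$
We have $g_v(u)\ge0$ on $\mathcal V_0$ and $g_v(u)\ge-G\|u-z^*\|$ on $\mathcal V_+$. Summing (8) and (9) from time $t$ onward gives
$$\tfrac12\|u-z^*\|^2\le\Theta_\infty(u)\le\Theta_t(u)+\eta G\|u-z^*\|\,n_t .$$
Hence $\|u-z^*\|^2\lesssim\Theta_t(u)+n_t^2$. This bounds $\|z_t-z^*\|^2$, and Lemma 10(a) at $z^*$ finishes the proof. $\square$

**Lemma 15.** *There is $\kappa>0$ such that the following holds for all $\omega\in(0,1]$ and $t<t'$. If $m_t+\Delta_t\le\kappa\omega^2$ and $\|z_{t'}-z_t\|\ge\omega$, then $\sum_{j=t}^{t'}\zeta_j\ge\kappa\omega^3$.*

*Proof.* Let $\epsilon\in(0,1)$ be a small constant, and set $\kappa=\epsilon^{3|\mathcal V|+6}$. The implied constants below do not depend on $\epsilon$.

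By pigeonhole, there is $\delta\in\{\epsilon\omega,\epsilon^2\omega,\dots,\epsilon^{|\mathcal V|+1}\omega\}$ such that no $-\ell_v(z_t)$ lies in $(\epsilon\delta,\delta]$. Note that $\kappa\omega^2\le\epsilon^2\delta^2$ and $\kappa\omega^3\le\epsilon^2\delta^3$.

Let $I=\{v:-\ell_v(z_t)\le\epsilon\delta\}$. By (16) there is $u\in\mathcal P_I$ with $\|u-z_t\|\lesssim\epsilon\delta$, and Lemma 10(a) gives $\Theta_t(u)\lesssim\epsilon^2\delta^2$. For $v\in I$ we have $g_v(u)\ge0$. For $v\notin I$ and small $\epsilon$, we have $g_v(u)\le-\delta+O(\epsilon\delta)\le-\delta/2$.

Suppose $\sum_{j=t}^{t'}\zeta_j<\kappa\omega^3$. For small $\epsilon$, Lemma 8 applies with gap $\delta/2$ and $\Omega\lesssim\epsilon^2\delta^2$. It yields $\|z_{t'}-z_t\|\lesssim\epsilon\delta$. For small $\epsilon$ this is less than $\omega$, a contradiction. $\square$

**Lemma 16.** *There is a constant $R$ such that, for all $T\ge1$,*
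$$\Theta_{3T}\le\max\Big\{\tfrac19\Theta_T,\ R\Big(\frac{U_{3T}}T+n_T^2\Big)\Big\}.$$

*Proof.* Write $\theta=\Theta_T$ and $U=U_{3T}$, and suppose the inequality fails. Then $\Theta_t>\theta/9$ for all $t\le3T$, and $\theta>R(U/T+n_T^2)$. We derive a contradiction for large $R$. The constants below do not depend on $R$ or $T$.

Call $t\in[T,2T)$ *good* if $m_t+\Delta_t\le\theta/\sqrt R$. By Lemma 11, $\sum_{t\le3T}(m_t+\Delta_t)\lesssim U<T\theta/R$. So at least $T/2$ times are good when $R$ is large.

Fix a good $t$. For large $R$, Lemma 14 gives $v\in\mathcal V_0$ with $\ell_v(z_t)\le-c\sqrt\theta$, where $c>0$ is a constant. By Lemma 11, the sum of $\ell_v(z_j)$ over any subinterval of $[1,3T]$ is at least $-CU$. Let $N=\lfloor2CU/(c\sqrt\theta)\rfloor+1$. Since $\theta\le\Theta_1$ and $U\ge1$,
$$N+1\lesssim U/\sqrt\theta\lesssim T/R,$$
so $N\le T$ for large $R$. Hence some $t'\in(t,t+N]$ satisfies $\ell_v(z_{t'})>-c\sqrt\theta/2$.

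It follows that $\|z_{t'}-z_t\|\ge\omega:=c'\sqrt\theta$, for a constant $c'>0$ that we take small enough to ensure $\omega\le1$. For large $R$ we have $\theta/\sqrt R\le\kappa\omega^2$. Lemma 15 then gives $\sum_{j=t}^{t+N}\zeta_j\gtrsim\theta^{3/2}$.

Choosing good times greedily yields at least $T/(2(N+1))\gtrsim T\sqrt\theta/U$ disjoint intervals of this kind. By (8),
$$8\theta\ge\sum_{j\ge T}\zeta_j\gtrsim\frac{T\theta^2}U>R\theta,$$
which is impossible for large $R$. $\square$

### C.4 Completing the Proof

**The general rate.** Let $x_k=3^k\Theta_{3^k}$, $\bar U_k=U_{3^k}$, and $\bar W_k=W_{3^k}$. Cauchy–Schwarz and the monotonicity of $\Theta_t$ give
$$\bar U_{k+1}\le\bar U_k+\sqrt{2x_k},\qquad\bar W_{k+1}\le\bar W_k+2x_k.\tag{20}$$
Lemmas 12 and 16 give $x_{k+1}\le x_k/3+O\big(\bar U_{k+1}+3^{-k}(\bar U_k+\bar W_k)^2\big)$. Using (20), the AM–GM inequality, and $\bar U_k\ge1$, we find a constant $C$ with
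$$x_{k+1}\le\tfrac12x_k+C\bar U_k+C\,3^{-k}(\bar U_k+\bar W_k)^2.\tag{21}$$

Let $M_k=x_k+2C\bar U_k+\bar W_k/8$. Since $\Theta_t\to0$, we have $3^{-k}(\bar U_k+\bar W_k)\to0$, so the last term of (21) is $o(M_k)$. Combining (20), (21), and $2C\sqrt{2x_k}\le x_k/4+8C^2$ gives
$$M_{k+1}\le\big(\tfrac32+o(1)\big)M_k+8C^2 .$$
Hence $M_k=O(1.6^k)$. Because $1.6^2<3$, the last term of (21) is bounded.

Now $x_{k+1}\le x_k/2+O(\bar U_k)$ with $\bar U_k$ nondecreasing, so $x_k\lesssim\bar U_k$. By (20), $\sqrt{\bar U_{k+1}}\le\sqrt{\bar U_k}+O(1)$. Therefore $x_k\lesssim\bar U_k=O(k^2)$ and $\bar W_k=O(k^3)$. With Lemmas 10(b) and 12,
$$E_t\lesssim\Theta_t=O(\ln^2t/t),\qquad n_t=O(\ln^3t/t).\tag{22}$$

**Part 1.** If some equilibrium is strictly complementary, then every $v\in\mathcal V_0$ is supported in its support, and hence in $J$. So $\mathcal V_0=\mathcal V_J$. By Lemma 10(c) and (14), $\gamma_t^2\lesssim\Delta_t$ and $n_t\asymp\sum_{j\ge t}m_j$. Lemma 14 becomes
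$$\Theta_t\lesssim\Delta_t+m_t+n_t^2.\tag{23}$$
Averaging over $t\in[T,2T)$ and using (22),
$$\Theta_{2T}\lesssim\frac{\Theta_T+n_T}T+n_T^2=O(\ln^6T/T^2).$$
By (20), $U_t+W_t$ is bounded, so $z^*$ is strictly complementary by Lemma 13.

Lemma 10(d) now gives $m_t\lesssim\Delta_t$ and $n_t\lesssim\Theta_t$. Thus (23) reads $\Theta_t\lesssim\Delta_t+\Theta_t^2$. Since $\Theta_t\to0$, we have $\Theta_t\lesssim\Theta_t-\Theta_{t+1}$ for large $t$, and the rate is linear.

**Part 2.** Suppose $E_t=O(1/(t\ln^3t))$. By Lemma 10(b), $x_k=O(k^{-3})$, so $U_t+W_t$ is bounded by (20). Lemma 13 then shows that $z^*$ is strictly complementary, contrary to the hypothesis. $\square$

## D Proof of Theorem 5

Here $z_t$ and $\hat z_t$ are the occupancy measures of the policies in (6), and $z^*$ is the regular equilibrium. Let $J=\operatorname{supp}z^*$ and $\mathcal S^*=\{s:z^*(s)>0\}$. Assume $\eta\le1$. Until the step size is fixed below, constants do not depend on $\eta$. Redefine
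$$\alpha_t=\sum_sz^*(s)\,\mathrm{KL}\big(\hat\pi_{t+1}(\cdot|s),\pi_t(\cdot|s)\big),\qquad\beta_t=\sum_sz^*(s)\,\mathrm{KL}\big(\pi_t(\cdot|s),\hat\pi_t(\cdot|s)\big),$$
and define $\zeta_t$ and $\Theta_t$ from them as before. Let $p_t$ be the sum of $\pi_t(a|s)$ over $s\in\mathcal S^*$ and $(s,a)\notin J$.

The flow constraints give the performance difference identity
$$\langle F(z_t),z_t-u\rangle=\sum_su(s)\big\langle Q^{\rm ev}_t(s,\cdot),\pi_t(\cdot|s)-\pi^u(\cdot|s)\big\rangle.\tag{24}$$
Apply the one-state version of (11) at each state and sum with weights $z^*(s)$. This shows that (11) holds for $u=z^*$, with
$$e_t=\eta\sum_sz^*(s)\big\langle (Q^{\rm ev}_t-Q^{\rm ev}_{t-1})(s,\cdot),(\pi_t-\hat\pi_{t+1})(\cdot|s)\big\rangle .$$

**Bounding the error.** By Pinsker's inequality, the policies $\pi_{t-1},\hat\pi_t,\pi_t,\hat\pi_{t+1}$ differ by $O(\sqrt{\zeta_t})$ on $\mathcal S^*$. A trajectory started from $\rho$, or from a pair in $J$, remains in $\mathcal S^*$ until it plays a pair outside $J$. Coupling the trajectories of two policies step by step, and using that $F$ is Lipschitz, gives
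$$\|z_t-z_{t-1}\|+\|z_t-\hat z_t\|+\max_J|Q^{\rm ev}_t-Q^{\rm ev}_{t-1}|\lesssim\sqrt{\zeta_t}+p_t.\tag{25}$$
The action values are bounded, so $|\pi_t-\hat\pi_{t+1}|\lesssim\eta\pi_t$ entrywise. Splitting $e_t$ into pairs inside and outside $J$ yields $|e_t|\lesssim\eta\zeta_t+\eta^2p_t$.

By (9) and strict complementarity, $\langle F(z_t),z_t-z^*\rangle\ge\xi m_t$ for some $\xi>0$. As long as $\Theta_t\le\Theta_1$, Lemma 9 and $z_t\asymp\hat z_t$ bound $z_t$ from below on $J$, so $p_t\lesssim m_t$. For small enough $\eta$, induction on $t$ therefore gives
$$\Theta_{t+1}\le\Theta_t-\tfrac18\zeta_t-\tfrac12\eta\xi m_t.\tag{26}$$

**Convergence.** Fix such an $\eta$. By (26), $\zeta_t\to0$ and $m_t\to0$. On $J$, the policies $\hat\pi_t$ and $\hat\pi_{t+1}$ are bounded below and differ by $O(\sqrt{\zeta_t})$. So by (6), $|Q^{\rm ev}_t(s,a)-Q^{\rm ev}_t(s,a')|\lesssim\sqrt{\zeta_t}$ whenever both pairs lie in $J$. Eq. (24) then gives $|g_v(z_t)|\lesssim\sqrt{\zeta_t}+m_t$ for all $v\in\mathcal V_J$.

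Every cluster point of $(z_t)$ is thus an equilibrium of the game restricted to $\mathcal Z_J$, and equals $z^*$ by Appendix B. As in that appendix, regularity gives $\|z_t-z^*\|\lesssim\sqrt{\zeta_t}+m_t$ for large $t$. Finally, (13), (25), and (26) give
$$E_t+\Theta_t\lesssim\zeta_t+m_t\lesssim\Theta_t-\Theta_{t+1},$$
which proves the linear rate. $\square$
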